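# The Sequence Memoizer Is Universal Exactly When Its Discounts Tend to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Pitman–Yor language models of unbounded depth, such as the sequence memoizer, predict each symbol from the entire past. They are effective compressors, but it has not been known whether they are universal, i.e., whether they attain the entropy rate of every stationary ergodic source. We settle this question for every finite alphabet. The model with discounts $d_k$ and concentrations $\theta_k\ge0$ is universal if and only if $v_k=(1-d_k)/(1+\theta_k)$ tends to zero. In particular, the memoizer with a fixed discount at large depths has linear redundancy on every Markov source with positive transition probabilities. Placing a prior on that discount makes it universal exactly when the support of the prior reaches one. Universality is compatible with memorization: the discounts $d_k=(k+1)/(k+3)$ give a universal model that also copies a long random passage at logarithmic cost. Finally, suitable discounts compete with all context trees simultaneously, which no hierarchical Dirichlet model can do.

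## 1 Introduction

Hierarchical Bayesian language models assign a next-symbol distribution to each context and center it on the distribution of the next shorter context. They were introduced with Dirichlet priors [10] and extended to Pitman–Yor priors [15], of which Kneser–Ney smoothing [9] is an approximation. The sequence memoizer [18, 19] removes the bound on context length. It is a Bayesian counterpart of unbounded-context PPM [3] and outperforms several PPM variants as a compressor [5, 7]. The basic requirement for a general-purpose compressor or predictor is *universality*: its log-loss per symbol should converge to the entropy rate of any stationary ergodic source. To our knowledge, universality has been neither proved nor disproved for these infinitely deep models.

Universality is classical for Lempel–Ziv coding [20], for mixtures over Markov orders [13], and for context-tree weighting [16, 17]. The two Bayesian methods give positive prior mass to every finite-order model class, and their proofs compare the mixture with one component. A Pitman–Yor hierarchy has no finite-order component, since it perturbs the distribution at every context of every length. The theory of these priors has concentrated on shallow models. For example, [14] bounds the redundancy of a single Pitman–Yor process on patterns of i.i.d. samples, and [2, 11] study the partition structure and posterior of two-level hierarchies. In our setting, a string of length $n$ can have order $n$ contexts with conflicting successors. A bound that loses even a constant at each of them says nothing about universality.

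We show that the answer depends only on the numbers $v_k=(1-d_k)/(1+\theta_k)$, which measure the variance added at depth $k$. There are three kinds of models:

1. *Universal interpolating models* ($v_k\to0$ and $\sum_kv_k=\infty$): the model attains the entropy rate, and it predicts with near certainty that a sufficiently long unique match will continue.
2. *Non-universal interpolating models* ($v_k\not\to0$): the model also trusts the short matches that arise by chance, and it fails even on uniform i.i.d. data.
3. *Universal smoothing models* ($\sum_kv_k<\infty$): the model attains the entropy rate, and the weight of a single match stays bounded away from one.

The original memoizer has $\theta_k=0$ and uses one discount $d_\infty$ at all large depths. For every fixed $d_\infty<1$ it is of the second kind, as is the variant in [6]. Changing the discounts to $d_k=(k+1)/(k+3)$ produces a model of the first kind. Our positive results hold for every individual string and come with regret bounds.

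## 2 Taxonomy of Infinitely Deep Pitman–Yor Language Models

Let $A$ be an alphabet of size $2\le q<\infty$, and let $H$ be uniform on $A$. A *context* is a finite word. Its parent $\pi(u)$ is obtained by deleting its oldest symbol, so its children are the words $bu$ with $b\in A$. Logarithms are natural. The Pitman–Yor process $\mathrm{PY}(d,\theta,g)$ with base distribution $g$ is reviewed in Supplementary Information A.

**Definition 1.** Let $0\le d_k<1$, $\theta_k\ge0$ and $d_k+\theta_k>0$. Put $G_{\pi(\emptyset)}=H$, and draw
$$G_u\sim\mathrm{PY}(d_{|u|},\theta_{|u|},G_{\pi(u)})$$
for all contexts $u$, independently given their parents. The **infinitely deep Pitman–Yor model** assigns to $x=x_1^n$ the probability
$$Q(x)=\mathbb E\prod_{t=1}^nG_{x_1^{t-1}}(x_t).$$
The choice $\theta_k\equiv0$ is the sequence memoizer, and $d_k\equiv0$ is the hierarchical Dirichlet model. We write
$$v_k=\frac{1-d_k}{1+\theta_k}\in(0,1),\qquad \bar v_K=\sup_{k\ge K}v_k .$$

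A time $t$ is a *visit* to $u$ if $u$ is a suffix of $x_1^{t-1}$. Let $N_u(a)$ count the visits $t\le n$ with $x_t=a$. For $m\in\mathbb N^A$, write $|m|=\sum_am_a$ and $g^m=\prod_ag(a)^{m_a}$.

A *context tree* is a finite set $S$ of contexts such that every sufficiently long word has exactly one suffix in $S$. Distributions $(p_s)_{s\in S}$ on $A$ define the likelihood $P(x)=\prod_{s\in S}p_s^{N_s}$, which does not charge for the initial symbols whose histories have no suffix in $S$. Markov models of order $D$ correspond to $S=A^D$. We call $P$ *$\eta$-positive* if all $p_s(a)\ge\eta$, and we call $\log(P(x)/Q(x))$ the *regret*.

**Definition 2.** The **redundancy** of $Q$ on a source $\mu$ is $R_n(\mu)=\mathbb E_\mu\log[\mu(X_1^n)/Q(X_1^n)]$. The model is **universal** if $R_n(\mu)=o(n)$ for every stationary ergodic $\mu$.

**Theorem 1.** *The following are equivalent.*

* *(a) $v_k\to0$.*
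* *(b) For every $D$, the regret is at most $o(n)$, uniformly over $x\in A^n$ and all Markov models of order $D$.*
* *(c) $Q$ is universal.*
* *(d) $R_n(\mu)=o(n)$ for the uniform i.i.d. source $\mu$.*

*When they hold, $-n^{-1}\log Q(X_1^n)$ converges almost surely to the entropy rate for every stationary ergodic source.*

We outline the argument in Section 3 and prove the theorem in Supplementary Information B. The second distinction in our taxonomy comes from the following consequence of the standard moment formulas (Supplementary Information A).

**Proposition 1.** *Suppose that the suffix $u$ of $x_1^n$ of length $k\ge1$ has exactly one visit $t\le n$. Let $\ell$ be the length of the longest common suffix of $x_1^{t-1}$ and $x_1^n$. Then*
$$Q(\cdot\mid x_1^n)=\gamma_{k,\ell}\,\delta_{x_t}+(1-\gamma_{k,\ell})\,\mathbb E[G_{\pi(u)}\mid x_1^n],\qquad\gamma_{k,\ell}=1-\prod_{j=k}^{\ell}(1-v_j).$$

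We say that the model *interpolates* if $\gamma_{k,\ell}\to1$ as $\ell\to\infty$, which happens exactly when $\sum_kv_k=\infty$. We now treat the three cases in turn.

### Case 1 ($v_k\to0$, $\sum v_k=\infty$) models interpolate and are universal.

Sufficiency in Theorem 1 follows from a regret bound, which also applies in Case 3.

**Theorem 2.** *For each $\eta\in(0,1/q]$ there are $v_*,C_\eta>0$, depending only on $\eta$, with the following property. If $\limsup v_k<v_*$, then for every $D$ there is a constant $C'$ such that*
$$\log\frac{P(x)}{Q(x)}\le C_\eta\,n\,\bar v_K\log\frac{e}{\bar v_K}+C'\sqrt{q^Kn\log(en)}$$
*for all $n\ge1$, $K\ge0$, $x\in A^n$ and $\eta$-positive Markov models $P$ of order $D$. Here $C'$ depends on $D$, $\eta$ and the parameters of $Q$.*

*Conversely, for any parameters and any $k\ge1$, some string of length $q^{k+1}+k$ has regret at least $q^kv_k-k\log q$ against the uniform i.i.d. model.*

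For example, if $v_k\asymp k^{-\alpha}$ with $\alpha>0$, the two bounds determine the worst-case regret at these lengths to be $n/(\log n)^\alpha$, up to a factor $\log\log n$. The next corollary, proved in Supplementary Information C, gives an explicit model in Case 1.

**Corollary 1.** *The memoizer with $d_k=(k+1)/(k+3)$ is universal. For fixed $D$ and $\eta$, its regret against $\eta$-positive Markov models of order $D$ is $O(n\log\log n/\log n)$. Moreover, if $1\le k<n$ and the $n$ cyclic subwords of length $k$ of $z\in A^n$ are distinct, then*
$$Q(z_{k+1}^n\mid z\,z_1^k)\ge4^{-(k+2)} .$$

For a uniformly random $z$, a union bound shows that $k=\lceil3\log_qn\rceil$ is admissible with probability tending to one. Once a repetition has begun, the model therefore pays only $O(\log n)$ for all the rest of it.

### Case 2 ($v_k\not\to0$) models are not universal.

The failure in this case occurs on ordinary sources, and no choice of the parameters at finitely many depths repairs it.

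**Theorem 3.** *If $\liminf v_k>0$, then $\liminf R_n(\mu)/n>0$ for every stationary finite-order Markov source $\mu$ with positive transition probabilities. If $\limsup v_k>0$, then $\limsup R_n(\mu)/n>0$ for the uniform i.i.d. source.*

Discounts are often learned from data. Our bounds also decide universality when they are integrated out.

**Corollary 2.** *Fix $k_0$, and consider memoizers with $d_k=d_\infty$ for all $k\ge k_0$. Let $\bar Q$ be their mixture under any prior on $(d_0,\dots,d_{k_0-1},d_\infty)\in(0,1)^{k_0+1}$. Then $\bar Q$ is universal if and only if the prior gives positive mass to $\{d_\infty>1-\epsilon\}$ for every $\epsilon>0$.*

Both results are proved in Supplementary Information D.

### Case 3 ($\sum v_k<\infty$) models can compete with all context trees, but need discounts to do so.

By the lower bound in Theorem 2, worst-case regret $O(n^{1-c})$ forces $v_k$ to decay exponentially. One can achieve this decay with large concentrations or with discounts near one. Theorem 1 does not distinguish these two choices, but the next theorem does (proof in Supplementary Information E).

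**Theorem 4.** *(i) Let $\theta_k=0$ and $d_k=1-e^{-(k+1)^2}$. There is $C=C(q)$ such that, for every context tree $S$ of depth $D$, every model $P$ on $S$, and every $x\in A^n$,*
$$\log\frac{P(x)}{Q(x)}\le C|S|\big(\log(en)+D^2\big)+e^{C\sqrt{\log(en)}} .$$
*(ii) Let $d_k\equiv0$. For no sequence $(\theta_k)$ and no constants $C,c>0$ is the regret at most $C|S|^Cn^{1-c}$ for all $S$, $P$, $n$ and $x$.*

Since $D<|S|$, the model in (i) satisfies the bound excluded in (ii) for every $c<1$. Its guarantee is close to the $O(|S|\log n)$ regret of context-tree weighting [16, 17], although it does not mix over trees.

## 3 Outline of Proof Strategy for Theorems 1 and 2

Fix $x\in A^n$. Let $\iota_u$ be the unit vector at $x_t$ if $u=x_1^{t-1}$ for some $t\le n$, and zero otherwise. Then $N_u=\iota_u+\sum_bN_{bu}$.

Consider the product of $G_{x_1^{t-1}}(x_t)$ over the visits $t\le n$ to $u$. Let $\Phi_u(g)$ be its expectation given $G_u=g$, and let $L_u(g)$ be its expectation given $G_{\pi(u)}=g$. Both equal $1$ if $u$ is not visited. By conditional independence,
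$$\Phi_u(g)=g^{\iota_u}\prod_{b\in A}L_{bu}(g),\qquad L_u(g)=\mathbb E_{G\sim\mathrm{PY}(d_{|u|},\theta_{|u|},g)}\Phi_u(G),\qquad Q(x)=L_\emptyset(H).\tag{1}$$

It is natural to try to keep all the $G_u$ close to the distribution $p$ used by the comparison model. However, $\mathbb E[1-\|G_u\|_2^2]=(1-1/q)\prod_{j\le|u|}(1-v_j)$, so in an interpolating model the deep $G_u$ approach point masses. The following lemma avoids controlling them. It lets us analyze each context as though its parent were exactly $p$.

**Lemma 1.** *Each $\Phi_u$ and $L_u$ is a polynomial with non-negative coefficients in the monomials $g^m$, $m\le N_u$. Let $p$ be a distribution on $A$, and suppose that the numbers $r_u\ge0$ satisfy*
$$\mathbb E_{G\sim\mathrm{PY}(d_{|u|},\theta_{|u|},p)}[G^m]\ge e^{-r_u}p^m\quad\text{for all }m\le N_u$$
*at every strict descendant $u$ of a context $s$. Then $\Phi_s(p)\ge p^{N_s}\exp(-\sum_ur_u)$, where the sum is over these descendants.*

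*Proof.* By Eq. (2) below, $\mathbb E[G^m]$ is a non-negative combination of the monomials $g^\tau$, $\tau\le m$, in the base distribution $g$. The first claim follows from (1) by induction from the deepest visited contexts. Applying the hypothesis to each monomial of $\Phi_u$ gives $L_u(p)\ge e^{-r_u}\Phi_u(p)$. A second induction using (1) finishes the proof. ∎

It remains to find costs $r_u$ whose sum is $o(n)$. A cost depending only on $|N_u|$ is too crude, because a repetitive string has order $n$ contexts that are each visited order $n$ times. We use instead the *minority count*
$$\kappa(m)=|m|-\max_am_a=\min_a\sum_{b\ne a}m_b,$$
which is non-decreasing in $m$. Lemma 5 shows that $r_u$ can be taken proportional to $\psi(v_{|u|},\kappa(N_u))$, where
$$\psi(v,j)=\min\{jv,\sqrt{j\log(ej)}\},\qquad\psi(v,0)=0 .$$
Lemma 6 shows that in any string at most $qn/j$ contexts have minority count at least $j$. Summing over dyadic values of $j$ gives the term $n\bar v_K\log(e/\bar v_K)$. The finitely many contexts at the top of the tree, where $p$ is learned, cost $O(\log n)$ each.

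For necessity, we consider order $n$ contexts that are typically visited a bounded number of times. Under $Q$, the first two successors of such a context agree too often, whatever the distributions above it may be. The typical behavior of the source then has exponentially small probability under $Q$.

## 4 Discussion

We characterized the universal members of the family of infinitely deep Pitman–Yor language models, and we bounded their regret on every string. We close with two implications and two limitations.

**Memorization and Universality.** Interpolating rules can be consistent in regression, as the Hilbert kernel estimate shows [4]. Case 1 gives a counterpart for Bayesian sequence prediction. Its prior treats the next symbol as determined by a long enough past, yet the model predicts noisy sources optimally. Interpolation does have a price. If $\sum v_k=\infty$, then for every $\epsilon>0$ we have $v_k\ge k^{-1-\epsilon}$ infinitely often. By Theorem 2, the worst-case regret is then at least of order $n/(\log n)^{1+\epsilon}$ infinitely often.

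**Pitman–Yor versus Dirichlet.** Discounts are usually motivated by power laws in word frequencies [15]. Theorem 4 identifies an advantage that is already present for binary data. A Pitman–Yor layer of very small variance can still make a large jump at moderate cost, whereas a Dirichlet layer cannot.

**Exact versus Approximate Inference.** Our results concern the exact Bayesian predictor. We do not analyze the one-particle and Kneser–Ney approximations used in fast implementations [7].

**Alphabets and Rates.** Our constants depend on $q$, and the case of infinite alphabets remains open. We also leave a factor $\log(1/v_k)$ between the two bounds in Theorem 2.

# Supplementary Information

## A Preliminaries on Pitman–Yor Processes

Let $G\sim\mathrm{PY}(d,\theta,g)$ and $v=(1-d)/(1+\theta)$. We use two standard descriptions of $G$ [12, Chapter 3].

**Random weights.** We have $G=\sum_j\omega_j\delta_{Y_j}$, where the $Y_j$ are i.i.d. with law $g$. The weights are non-negative, sum to one, are independent of the $Y_j$, and satisfy $\mathbb E\sum_j\omega_j^2=v$.

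**Chinese restaurant process.** A sample from $G$ can be generated by seating customers at tables and giving the tables i.i.d. labels from $g$. When $i\ge1$ customers occupy $r$ tables, the next one opens a new table with probability $(\theta+rd)/(\theta+i)$. A given partition of $N$ customers into blocks of sizes $n_1,\dots,n_r$ has probability
$$\frac{\prod_{i=1}^{r-1}(\theta+id)\prod_{j=1}^r(1-d)_{n_j-1}}{(\theta+1)_{N-1}},$$
where $(y)_j$ is the rising factorial. Any two given customers share a table with probability $v$. In a hierarchy, a new table obtains its label by sending a customer to the parent restaurant [15].

Fix a sample with count vector $m$. Summing over the partitions whose blocks each contain a single symbol gives
$$\mathbb E[G^m]=\sum_{\tau\le m}c(m,\tau)\,g^\tau .\tag{2}$$
Here $c(m,\tau)\ge0$ is the total probability of such partitions with $\tau_a$ blocks of symbol $a$, and it does not depend on $g$. In particular, $\mathbb EG=g$ and
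$$\mathbb E[G(a)G(b)]=v\,g(a)\mathbf 1\{a=b\}+(1-v)\,g(a)g(b).\tag{3}$$

**Lemma 2.** *Let $V$ be a set of nonempty contexts, none a suffix of another. Let $\mathcal G$ be generated by the $G_w$ for which $w$ has no suffix in $V$. Under $Q$, given $\mathcal G$ and the past, the symbol at the first visit to $u\in V$ has law $G_{\pi(u)}$. The symbol at the second visit has law $\gamma_{|u|,\ell}\,\delta_y+(1-\gamma_{|u|,\ell})G_{\pi(u)}$, where $y$ is the symbol at the first visit and $\ell$ is the length of the longest common suffix of the two histories.*

*Proof.* The distribution $g=G_{\pi(u)}$ is $\mathcal G$-measurable. Given $\mathcal G$, the subtrees rooted in $V$ are independent and the likelihood of the past factorizes over them. Hence only earlier visits to $u$ affect the prediction. Every $G_w$ in the subtree of $u$ has conditional mean $g$, which proves the first claim.

Let $w,w'$ be the two histories and $z$ their longest common suffix. Given $G_z$, the distributions $G_w$ and $G_{w'}$ are independent with mean $G_z$. Applying (3) at depths $\ell,\ell-1,\dots,|u|$ gives
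$$\mathbb E[G_w(y)G_{w'}(b)\mid\mathcal G]=\gamma_{|u|,\ell}\,g(y)\mathbf 1\{y=b\}+(1-\gamma_{|u|,\ell})\,g(y)g(b).$$
Dividing by $g(y)$ proves the second claim. ∎

Proposition 1 follows by taking $V=\{u\}$ and averaging over $\mathcal G$ given $x_1^n$.

## B Proofs of Theorem 1 and Theorem 2

We first bound the cost of the top of the tree. Define
$$\lambda_k(N)=(1+\theta_k)\log(eN)+\log\frac1{(1-d_k)\min\{1,\theta_k+d_k\}}\ \ge1 .$$
The next lemma keeps only the seating with one table per symbol, which is the seating behind the Kneser–Ney approximation [15].

**Lemma 3.** *Let $\Phi$ be a polynomial with non-negative coefficients and degree at most $N$, where $N\ge1$. For all distributions $p,g$ on $A$ and $G\sim\mathrm{PY}(d_k,\theta_k,g)$,*
$$\mathbb E\,\Phi(G)\ge e^{-2q\lambda_k(N)}\,\Phi(p)\prod_ag(a).$$

*Proof.* Since $\lambda_k$ is increasing, it suffices to treat $\Phi(g)=g^m$ with $|m|=N$. Drop the index $k$. In (2), keep the partition with one block for each symbol that occurs. Its monomial is at least $\prod_ag(a)$. For $1\le j\le N$ and $r\le q$,
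$$(1-d)_{j-1}\ge\frac{(1-d)\,j!}{N^2},\qquad\prod_{i=1}^{r-1}(\theta+id)\ge\min\{1,\theta+d\}^q .$$
Also $(\theta+1)_{N-1}=(N-1)!\prod_{i=1}^{N-1}(1+\theta/i)\le N!\,(eN)^\theta$. The partition therefore has probability at least $e^{-2q\lambda_k(N)}\prod_am_a!/N!$. Finally, $\prod_am_a!/N!\ge p^m$, because multinomial probabilities are at most one. ∎

**Lemma 4.** *Let $S$ be a context tree and $\bar S$ the set of all suffixes of its elements. There is a constant $C_q$ such that, for any distributions $(p_s)_{s\in S}$,*
$$Q(x)\ge\exp\Big(-C_q\sum_{u\in\bar S}\lambda_{|u|}(n)\Big)\prod_{s\in S}\Phi_s(p_s).$$

*Proof.* We construct numbers $\beta_u$, $u\in\bar S$, such that $L_u(g)\ge\beta_u\prod_ag(a)$ for all $g$. For $s\in S$, Lemmas 1 and 3 allow $\beta_s=e^{-2q\lambda_{|s|}(n)}\Phi_s(p_s)$.

If $u\in\bar S\setminus S$, all its children lie in $\bar S$, and (1) gives $\Phi_u(g)\ge(\prod_b\beta_{bu})(\prod_ag(a))^{q+1}$. Applying Lemma 3 to this monomial with $p=H$ allows
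$$\beta_u=e^{-2q\lambda_{|u|}(q^2+q)}\,q^{-(q^2+q)}\prod_b\beta_{bu}.$$
The claim follows from $Q(x)\ge q^{-q}\beta_\emptyset$, $\lambda_k(n)\ge1$ and $\lambda_k(q^2+q)\le\log(e(q^2+q))\,\lambda_k(n)$. ∎

We next prove the main estimate for a single context.

**Lemma 5.** *For each $\eta\in(0,1/q]$ there are $v_*,C>0$, depending only on $\eta$, such that the following holds. If $\min_ap(a)\ge\eta$, $v_k\le v_*$ and $G\sim\mathrm{PY}(d_k,\theta_k,p)$, then for every $m\in\mathbb N^A$,*
$$Z:=\mathbb E[G^m]/p^m\ge\exp\big(-C\psi(v_k,\kappa(m))\big).$$

*Proof.* Write $v=v_k$, $N=|m|$ and $\kappa=\kappa(m)$. Constants $C$ depend only on $\eta$; note that $q\le1/\eta$. If $\kappa=0$, then $Z\ge1$ by Jensen's inequality, so assume $\kappa\ge1$. Put
$$f=\frac mN,\quad\Delta=G-p,\quad W=\sum_a\frac{f(a)\Delta(a)}{p(a)},\quad B=\frac6{\eta^2},\quad U=W-B\|\Delta\|_2^2,\quad F=\frac{G^m}{p^m}.$$
Let $\sigma=\sum_j\omega_j^2$. Given the weights $\omega$, we have $\mathbb E[W\mid\omega]=0$ and $\mathbb E[\|\Delta\|_2^2\mid\omega]\le\sigma$.

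Let $\mathcal E=\{\|\Delta\|_2\le\eta/2\}$. On $\mathcal E$, we apply the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, to $y=\Delta(a)/p(a)$. Off $\mathcal E$, we have $W\le\|\Delta\|_2/\eta\le2\|\Delta\|_2^2/\eta^2$. These give
$$F\ge e^{NU}\ \text{ on }\mathcal E,\qquad U\le-1\ \text{ off }\mathcal E.\tag{4}$$

*Balanced counts: $\kappa\ge\eta N/2$.* If $v\le\eta^2/8$, Markov's inequality gives $\mathbb P(\mathcal E)\ge1-4v/\eta^2\ge1/2$. By (4), $\mathbb E[U\mathbf 1_{\mathcal E}]\ge\mathbb EU\ge-Bv$. Jensen's inequality on $\mathcal E$ gives $Z\ge\mathbb P(\mathcal E)e^{-2NBv}$, and so
$$-\log Z\le CNv .$$
Next, $1+\theta_k\le1/v$, $1-d_k\ge v$ and $\theta_k+d_k=(1-v)(1+\theta_k)\ge1/2$. Thus $\lambda_k(N)\le2v^{-1}\log(eN)$, and Lemma 3 with $g=p$ gives
$$-\log Z\le Cv^{-1}\log(eN).$$
The smaller of these two bounds is at most their geometric mean, so $-\log Z\le C\psi(v,N)$. Since $N\le2\kappa/\eta$, this is at most $C\psi(v,\kappa)$.

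*Unbalanced counts: $\kappa<\eta N/2$.* The most frequent symbol $a$ has $f(a)>1-\eta/2$, while $p(a)\le1-\eta$. We have $W=\sum_j\omega_j\zeta_j$, where $\zeta_j=f(Y_j)/p(Y_j)-1$. The $\zeta_j$ are i.i.d., centered and bounded by $1/\eta$, and their variance is $\sum_b(f(b)-p(b))^2/p(b)\ge\eta^2/4$. Hence
$$\mathbb E[W^2\mid\omega]\ge\eta^2\sigma/4,\qquad\mathbb E[W^4\mid\omega]\le3\sigma^2/\eta^4 .$$
By Hölder's inequality,
$$\mathbb E[W_+\mid\omega]=\tfrac12\mathbb E[|W|\mid\omega]\ge\frac{\mathbb E[W^2\mid\omega]^{3/2}}{2\,\mathbb E[W^4\mid\omega]^{1/2}}\ge c\sqrt\sigma,\qquad c=\eta^5/28 .$$
Let $\sigma_0=c^2/(4B^2)$. If $\sigma\le\sigma_0$, then $\mathbb E[U_+\mid\omega]\ge c\sqrt\sigma-B\sigma\ge c\sqrt\sigma/2$.

By (4), the inequality
$$F\ge1+NU+\tfrac12N^2U_+^2$$
holds everywhere. On $\mathcal E$ it follows from $e^y\ge1+y+y_+^2/2$, and off $\mathcal E$ its right side is non-positive. For $\sigma\le\sigma_0$ we obtain
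$$\mathbb E[F\mid\omega]\ge1+\sigma\Big(\frac{c^2N^2}8-BN\Big)\ge1-\frac{2B^2}{c^2}\sigma\ge1-\frac\sigma{\sigma_0}.$$
For $\sigma>\sigma_0$, the final bound holds because $F\ge0$. Therefore $Z\ge1-v/\sigma_0$. If $v\le\sigma_0/2$, then $-\log Z\le2v/\sigma_0\le C\psi(v,\kappa)$.

Taking $v_*=\min\{\eta^2/8,\sigma_0/2\}$ covers both cases. ∎

The last lemma is a weighted form of the familiar fact that suffix trees have linear size. Its proof extends words to the right, whereas the hierarchy extends them to the left.

**Lemma 6.** *For every $x\in A^n$ and $j\ge1$, at most $qn/j$ contexts $u$ satisfy $\kappa(N_u)\ge j$.*

*Proof.* Let $J(u)$ count the words $w$ that have prefix $u$ and satisfy $\kappa(N_w)\ge j$. Put $y=j/q$. We show that $J(u)\le(|N_u|/y-1)_+$ by downward induction on $|u|$. Both sides vanish for $|u|\ge n$.

Since $N_u(a)$ is the number of occurrences of $ua$ in $x$, we have $|N_{ua}|\le N_u(a)$. Let $I=\{a:N_u(a)\ge y\}$. By induction,
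$$J(u)\le\mathbf 1\{\kappa(N_u)\ge j\}+\sum_{a\in I}\big(N_u(a)/y-1\big).$$
If the indicator equals one, the second largest entry of $N_u$ is at least $y$, so $|I|\ge2$. The right side is therefore zero when $I$ is empty, and at most $|N_u|/y-1$ otherwise. Taking $u=\emptyset$ proves the lemma. ∎

*Proof of Theorem 2.* Choose $D'\ge D$ such that $v_k\le v_*$ for all $k\ge D'$. For $s\in A^{D'}$, let $p_s$ be the distribution that $P$ uses after $s$. Then $P(x)\le\prod_{s\in A^{D'}}p_s^{N_s}$. The function $\kappa$ is non-decreasing, and so is $\psi$ in both arguments. Lemmas 1, 4 and 5 thus give
$$\log\frac{P(x)}{Q(x)}\le C_q\sum_{|u|\le D'}\lambda_{|u|}(n)+C\sum_{|u|>D'}\psi\big(v_{|u|},\kappa(N_u)\big).$$
The first sum is $O(\log(en))$.

At depth $k$ there are $q^k$ contexts, and their minority counts add up to at most $n$. By the Cauchy–Schwarz inequality, depths $k<K$ contribute to the second sum at most
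$$\sum_{k<K}\sqrt{q^kn\log(en)}\le3\sqrt{q^Kn\log(en)} .$$
For the remaining contexts, group those with $2^{i-1}\le\kappa(N_u)<2^i$. By Lemma 6, they contribute at most
$$\sum_{i\ge1}\frac{qn}{2^{i-1}}\psi(\bar v_K,2^i)\le2qn\sum_{i\ge1}\min\big\{\bar v_K,\sqrt{(i+1)2^{-i}}\big\}.$$
Splitting the last sum at $i=\lceil4\log_2(1/\bar v_K)\rceil$ bounds it by an absolute constant times $\bar v_K\log(e/\bar v_K)$. This proves the upper bound.

For the lower bound, let $x$ be a de Bruijn string of length $q^{k+1}+k$, in which each word of length $k+1$ occurs exactly once. Each $u\in A^k$ has $q$ visits, one with each successor. No two of their histories share a suffix of length $k+1$, so $\Phi_u(g)=\prod_ag(a)$. Customers with different symbols must sit at different tables, and the first two do so with probability $1-v_k$. Hence
$$L_u(g)\le(1-v_k)\prod_ag(a)\le(1-v_k)q^{-q}\quad\text{for every }g.$$
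Bounding the factors of the first $k$ symbols by one gives $Q(x)\le(1-v_k)^{q^k}q^{-q^{k+1}}$. The uniform model assigns $x$ probability $q^{-q^{k+1}-k}$, and the claim follows. ∎

*Proof of Theorem 1.* (a)⇒(b). Fix $D$ and $\epsilon>0$. Let $\rho_n$ be $1/n$ times the maximal regret over $x\in A^n$ and Markov models of order $D$. Choose $\eta<1/q$ with $-\log(1-q\eta)\le\epsilon$. Replacing each $p_s(a)$ by $(1-q\eta)p_s(a)+\eta$ gives an $\eta$-positive model and lowers $\log P(x)$ by at most $\epsilon n$. Choose $\epsilon'\in(0,v_*)$ with $C_\eta\epsilon'\log(e/\epsilon')\le\epsilon$. Theorem 2 with $K=\lceil\frac12\log_qn\rceil$ shows that
$$\limsup_kv_k<\epsilon'\quad\Longrightarrow\quad\limsup_n\rho_n\le2\epsilon .\tag{5}$$
Under (a), this applies for every $\epsilon$.

(b)⇒(c). Let $h_D$ be the conditional entropy of $X_{D+1}$ given $X_1^D$ under $\mu$. These numbers decrease to the entropy rate $h$. The model $P$ with $p_s=\mu(\cdot\mid s)$ for $s\in A^D$ has expected loss at most $nh_D$, and the entropy of $X_1^n$ is at least $nh$. Thus $0\le R_n(\mu)/n\le h_D-h+\rho_n$. Let $n\to\infty$ and then $D\to\infty$.

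(c)⇒(d) is immediate. (d)⇒(a) follows from Theorem 3, whose proof in Supplementary Information D uses no result from this section.

For the almost sure statement, the ergodic theorem gives $-n^{-1}\log P(X_1^n)\to h_D$. By (b), the limit superior of $-n^{-1}\log Q(X_1^n)$ is then at most $h$. For the other direction we follow [1]. The event $Q(X_1^n)\ge n^2\mu(X_1^n)$ has $\mu$-probability at most $n^{-2}$. The Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem, $-n^{-1}\log\mu(X_1^n)\to h$ almost surely, show that the limit inferior is at least $h$. ∎

## C Proof of Corollary 1

Here $v_k=2/(k+3)$. Universality follows from Theorem 1, and the rate follows from Theorem 2 with $K=\lceil\frac12\log_qn\rceil$.

Let $k\le i<n$, and consider the history $z\,z_1^i$. Since the cyclic subwords are distinct, its suffix of length $k$ has exactly one earlier visit. That visit has history $z_1^i$ and successor $z_{i+1}$. Proposition 1 gives
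$$Q(z_{i+1}\mid z\,z_1^i)\ge1-\prod_{j=k}^i\frac{j+1}{j+3}=1-\frac{(k+1)(k+2)}{(i+2)(i+3)}\ge1-\Big(\frac{k+2}{i+3}\Big)^2 .$$
With $r=k+2$, the product of these bounds is at least
$$\prod_{j=r+1}^\infty\frac{(j-r)(j+r)}{j^2}=\binom{2r}{r}^{-1}\ge4^{-r}.\qquad∎$$

## D Proofs of Theorem 3 and Corollary 2

Let $\mu$ be a stationary Markov source of order $D\ge1$ whose transition probabilities are at least $\eta>0$. They are then at most $1-\eta$, and $\eta\le1/2$. For $|u|\ge D$, let $p_u$ be the law of the symbol following $u$. We separate $\mu$ from $Q$ by a weighted version of the collision statistic used in uniformity testing [8].

**Lemma 7.** *For each $v\in(0,1)$ there is $M=M(\mu,v)$ with the following property. Let $V$ be a finite set of at least $M$ contexts, none a suffix of another. Suppose that every $u\in V$ satisfies $|u|\ge D$ and $(n-|u|)\mu(u)\ge M$. If $v_{|u|}\ge v$ for all $u\in V$, then*
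$$R_n(\mu)\ge v^2\eta^4|V|/32-\log2 .$$
*The same bound holds for any mixture of models that satisfy this condition.*

*Proof.* Let $Y_u$ and $Y_u'$ be the symbols at the first two visits to $u$, when these occur by time $n$. Put $\delta=v\eta^2/8$ and
$$\xi_u'=\frac{\mathbf 1\{Y_u'=Y_u\}}{p_u(Y_u)}-1,\qquad T=\sum_{u\in V\text{ visited at least twice}}\xi_u' .$$
Let $\mathcal E$ be the event that $T\le v\eta|V|/4$ and at most $\delta|V|$ contexts in $V$ are visited fewer than twice. This event does not depend on the parameters of $Q$.

*The event is likely under $\mu$.* Fix $u\in V$ of length $k$. Let $I_t$ indicate a visit to $u$ at time $t$, and let $\nu=\sum_{t=k+1}^nI_t$, so that $\mathbb E\nu\ge M$.

For $1\le j\le k$, a visit at time $t+j$ prescribes $j$ further symbols. Hence $\mathrm{Cov}(I_t,I_{t+j})\le\mu(u)(1-\eta)^j$. For $j>k$, the two occurrences are separated by $j-k$ symbols. Two copies of the chain can be coupled within $D$ steps with probability at least $\eta^D$, so $\mathrm{Cov}(I_t,I_{t+j})\le\mu(u)(1-\eta^D)^{\lfloor(j-k)/D\rfloor}$. Summing gives $\mathrm{Var}\,\nu\le C_\mu\mathbb E\nu$, with $C_\mu$ independent of $u$ and $n$.

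If $M\ge\max\{2,16C_\mu/\delta\}$, Chebyshev's inequality gives $\mu(\nu\le1)\le4C_\mu/M\le\delta/4$. By Markov's inequality, the second condition in $\mathcal E$ fails with probability at most $1/4$.

Under $\mu$, the statistic $T$ is the final value of a martingale that moves only at second visits, each time with conditional variance at most $1/\eta$. Thus $\mathbb ET^2\le|V|/\eta$, and the first condition fails with probability at most $16/(v^2\eta^3|V|)$. If also $M\ge64/(v^2\eta^3)$, then $\mu(\mathcal E)\ge1/2$.

*The event is unlikely under $Q$.* Condition on $\mathcal G$ from Lemma 2, write $g_u=G_{\pi(u)}$, and set
$$\xi_u=\frac{v+(1-v)g_u(Y_u)}{p_u(Y_u)}-1 .$$
At the first visit to $u$, the conditional mean of $\xi_u$ is
$$v\sum_a\frac{g_u(a)}{p_u(a)}+(1-v)\sum_a\frac{g_u(a)^2}{p_u(a)}-1\ge\frac v{1-\eta}+(1-v)-1\ge v\eta,$$
where the second sum is at least one by the Cauchy–Schwarz inequality. At the second visit, the conditional mean of $\xi_u'$ is at least $\xi_u$, because $\gamma_{|u|,\ell}\ge v_{|u|}\ge v$.

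Start a process at zero, add $\xi_u-v\eta$ at each first visit, and add $\xi_u'-\xi_u$ at each second visit. This process is a submartingale. It moves at no more than $2|V|$ predictable times, each time by at most $1/\eta$. On $\mathcal E$, its final value is
$$T+\sum_{u\text{ visited once}}\xi_u-v\eta\,\#\{u\text{ visited}\}\le\Big(\frac{v\eta}4+\frac\delta\eta-v\eta(1-\delta)\Big)|V|\le-\frac{v\eta|V|}2 .$$
The Azuma–Hoeffding inequality, applied along these times, gives $Q(\mathcal E\mid\mathcal G)\le\exp(-v^2\eta^4|V|/16)$. The bound survives averaging over $\mathcal G$ and over the parameters.

By data processing, $R_n(\mu)\ge\mu(\mathcal E)\log(1/Q(\mathcal E))-\log2$, which proves the lemma. ∎

*Proof of Theorem 3.* Suppose that $v_k\ge v>0$ for all large $k$. For large $n$, put
$$\epsilon=\frac{2M}{\eta^{D+1}n},\qquad V=\{u\ne\emptyset:\ \mu(u)<\epsilon\le\mu(\pi(u))\}.$$
Since $\eta^{|u|}\le\mu(u)\le(1-\eta)^{|u|}$, the set $V$ is a context tree whose elements all have length $\Theta(\log n)$. Thus $\sum_{u\in V}\mu(u)=1$, and so $|V|\ge1/\epsilon$.

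Cancelling the transition probabilities common to $u$ and $\pi(u)$ gives $\mu(u)\ge\eta^{D+1}\mu(\pi(u))$. Hence $(n-|u|)\mu(u)\ge M$ for all $u\in V$ once $n$ is large. Lemma 7 gives $\liminf R_n(\mu)/n>0$.

Now suppose only that $v_k\ge v$ for infinitely many $k$, and let $\mu$ be uniform. For each such large $k$, apply Lemma 7 with $V=A^k$ and $n=k+\lceil Mq^k\rceil$. Along these lengths, $R_n(\mu)/n$ stays bounded away from zero. ∎

*Proof of Corollary 2.* If $d_\infty\le1-v$ almost surely for some $v>0$, the first part of the preceding proof applies to $\bar Q$ by the mixture statement in Lemma 7. So $\bar Q$ is not universal.

Otherwise, fix $D$ and $\epsilon>0$. By (5), the parameters for which $\limsup\rho_n\le2\epsilon$ have positive prior mass. Hence for some $n_0$, those with $\rho_n\le3\epsilon$ for all $n\ge n_0$ have mass $w>0$. For $n\ge n_0$, the regret of $\bar Q$ against models of order $D$ is at most $3\epsilon n+\log(1/w)$. Thus $\bar Q$ satisfies (b) of Theorem 1, and the proof of (b)⇒(c) applies unchanged. ∎

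## E Proof of Theorem 4

*Proof of (i).* Let $K=\lceil2\sqrt{\log(en)}\rceil$. Form $S'$ from $S$ by replacing each context shorter than $K$ with its descendants of length $K$, which inherit its distribution. Then $P(x)\le\prod_{s\in S'}p_s^{N_s}$.

Every strict descendant $u$ of an element of $S'$ has $v_{|u|}\le(en)^{-4}$. By a union bound, $n$ or fewer customers all sit at separate tables with probability at least $1-n^2v_{|u|}/2$. Keeping the term $\tau=m$ in (2), we may therefore take $r_u=n^{-2}$ in Lemma 1 if $u$ is visited, and $r_u=0$ otherwise. At most $n^2$ contexts are visited, so
$$\prod_{s\in S'}\Phi_s(p_s)\ge e^{-1}P(x).$$
We have $\lambda_k(n)\le\log(en)+(k+1)^2+1$. Every element of $\bar S'$ either belongs to $\bar S$, which has at most $2|S|$ elements, or is one of at most $2q^K$ contexts of length at most $K$. Lemma 4 now gives the claim. ∎

*Proof of (ii).* Suppose that such a bound holds. We may assume $c<1$. Comparing the bound for $S=\{\emptyset\}$ with the lower bound in Theorem 2 gives $v_k=O(q^{-ck})$.

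Let $0$ and $1$ be two symbols of $A$. For large $D$, put
$$r=\lfloor q^{cD/2}\rfloor,\qquad x=(0^{2D}1)^r,\qquad n=(2D+1)r .$$
The context tree $S=\{0^{2D}\}\cup\{b0^j:\ b\ne0,\ 0\le j<2D\}$ has $O(D)$ elements. The model that predicts $1$ after $0^{2D}$ and $0$ otherwise has $P(x)=1$.

Condition on all $G_w$ with $|w|\le D$, and generate the deeper levels by their restaurants. Since $d_k=0$, a customer entering a restaurant at depth $k$ with $i\le n$ customers joins an occupied table with probability $i/(\theta_k+i)\le nv_k$. This holds for every seating arrangement. Thus, except with conditional probability at most
$$\epsilon=n\sum_{k>D}v_k=O(Dq^{-cD/2}),$$
the symbol at a visit to $0^D$ is a fresh draw from $G_{0^D}$.

Write $y=G_{0^D}(1)$. Each period of $x$ contains a visit to $0^D$ with successor $0$ and another with successor $1$. Bounding all other predictive probabilities by one, we find for large $D$ that
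$$Q(x)\le\max_{0\le y\le1}\big[(1-y+\epsilon)(y+\epsilon)\big]^r=(1/2+\epsilon)^{2r}\le2^{-r}.$$
The regret is therefore at least $r\log2$. The assumed bound is $O(D^{C+1}r^{1-c})$, which is $o(r)$ because $r$ grows exponentially in $D$. This is a contradiction. ∎
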